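# Limits on Instrumental Variable Detection of Nonlinear Causal Effects: An Exact Threshold and Sample Size Bounds under Normal Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The instrumental variable method is often used to argue that the effect of a treatment is nonlinear. The control function and two stage least squares estimators are designed to measure nonlinearity when units share one dose-response curve. When units differ, the same data might come from a population in which every individual effect is linear. We study when these two explanations can be told apart with a bounded instrument. Suppose the errors are normal and the true curve is a quadratic with second derivative $\kappa\neq0$. We show that linear individual effects with a monotone first stage reproduce the data exactly if and only if the instrument shifts the treatment over a range of at most $2\sqrt{2\log2}\approx2.35$ standard deviations of the first stage error given the outcome error. This threshold does not depend on $\kappa$. Above it, with a uniformly distributed instrument and small $\kappa$, rejecting linearity takes $\exp\{\Theta(\kappa^{-2})\}$ observations. If every unit's response to the instrument is known to be within a fraction $\eta$ of a common value, with $\eta$ bounded away from one, the number needed is of order $\kappa^{-2}\exp\{\Theta(\eta^4/\kappa^2)\}$. Thus any fixed $\eta>0$ turns the root-$n$ detection rate into a logarithmic one, while a test with finite sample validity keeps the root-$n$ rate when $\eta=O(n^{-1/4})$. We also give inequalities and equivalence results that do not require normality.

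## 1. Introduction

Many causal questions concern the shape of a dose-response curve. An investigator may want to know whether schooling has diminishing returns, or whether mortality is U-shaped in body mass. When the treatment is not randomized, a valid instrumental variable offers a way to remove unmeasured confounding. A common analysis fits a quadratic in the treatment by two stage least squares or by the control function method and reports the quadratic coefficient.

Guo & Small (2016) compared these two estimators. They showed that the control function estimator is two stage least squares with additional instruments, found that it can be far more precise, and proposed a pretest for choosing between the two. In their smoking application, the fitted curvature is read as saying that each further cigarette does less harm. Their model gives all units the same curve. Their extension to heterogeneous effects assumes that units do not select their treatment according to their gains.

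For the slope of the curve, no such assumption is needed. If the instrument moves all units' treatments in the same direction, the instrumental variable estimand is a positively weighted average of individual slopes (Angrist & Imbens, 1995; Angrist et al., 2000). This paper asks whether there is a comparable guarantee for curvature. We take the weakest conclusion that one could hope for, namely that *some* units have a nonlinear response, and ask when any method can establish it.

Table 1 gives the answer when the data come from a normal quadratic model, in which all of the control function assumptions hold. Here $\kappa$ is the second derivative of the curve, $L$ is the range over which the instrument shifts the treatment, and $\sigma$ is the standard deviation of the first stage error given the outcome error.

| What is assumed about units' responses to the instrument | Order of the sample size needed to reject linear effects |
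|---|---|
| They are all equal | $\kappa^{-2}$ |
| They are within a fraction $\eta\le\eta_0<1$ of a common value | $\kappa^{-2}\exp\{\Theta(\eta^4/\kappa^2)\}$ |
| They are nonnegative, and $L>2\sqrt{2\log2}\,\sigma$ | $\exp\{\Theta(\kappa^{-2})\}$ |
| They are nonnegative, and $L\le2\sqrt{2\log2}\,\sigma$ | No sample size suffices |

Table 1: Results for normal errors, a uniform instrument and small $\kappa$ (Theorem 5). The notation $\Theta(a)$ means a quantity between two positive constant multiples of $a$.

With a uniform instrument and an error correlation of $0.5$, the last row covers every instrument whose first stage $R^2$ is below $25\%$. It holds however large the curvature is. The first two rows show that the usual root-$n$ rate depends on very nearly exact knowledge of how individuals respond to the instrument.

That nonlinearity and heterogeneity can be mistaken for each other is well recognized (see, e.g., Løken et al., 2012). Positive results for heterogeneous nonlinear effects typically use a first stage with a scalar error, so that the instrument preserves units' ranks (Florens et al., 2008; Imbens & Newey, 2009; Masten & Torgovitsky, 2016). Kasy (2011) showed that control functions generally fail without this structure, and recent rate-optimal estimation retains it (Sunada, 2026). Related assumptions underlie nonlinear Mendelian randomization (Staley & Burgess, 2017; Tian et al., 2023), where negative control analyses have raised doubts about the fitted curves (Hamilton et al., 2024).

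Two lines of work on testing are closest to ours. Breunig & Hoderlein (2018) test random coefficient specifications with exogenous regressors. Gunsilius (2021) shows that instrument validity is not testable for a continuous treatment when responses are unrestricted. We maintain validity and monotonicity and test the shape of the individual curves. To our knowledge, the threshold and the sample size bounds are new.

The paper proceeds as follows. Section 2 sets up the model. Section 3 studies when nonlinear effects and heterogeneous linear effects give the same data. Section 4 presents a test and the sample size bounds. Section 5 discusses the scope of the results and Section 6 concludes. Proofs are in the Appendix.

## 2. Set up of model and description of methods

### 2.1 Set up of model

Covariates are held fixed throughout. The instrument $Z$ takes values in $[0,L]$. Each unit has potential treatments $X(z)$ and a dose-response curve $Y(x)$. We observe $Z$, $X=X(Z)$ and $Y=Y(X)$.

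**Assumption 1 (Valid instrument)** *$Z$ is independent of $(X(\cdot),Y(\cdot))$.*

Let $P_z$ be the distribution of $(X(z),Y(X(z)))$. Two models are *observationally equivalent* if they have the same $P_z$ for every $z$.

The *constant effect model* is

$$Y(x)=g(x)+U,\qquad X(z)=z+V. \tag{1}$$

The instrument is measured in units of its effect on the treatment, so $L$ describes its strength. The *normal quadratic model* is the case where $(U,V)$ is nonsingular bivariate normal with mean zero and

$$g(x)=\beta_0+\beta_1x+\kappa x^2/2. \tag{2}$$

We write $\sigma_U^2=\operatorname{Var}(U)$, $\sigma_V^2=\operatorname{Var}(V)$ and $\sigma^2=\operatorname{Var}(V\mid U)$.

### 2.2 Hypotheses of linear effects

A model has *linear effects* if every unit has $Y(x)=A+Bx$, where $A$ and $B$ may vary across units. We combine this with one of two assumptions on the first stage.

**Assumption 2 (Monotonicity)** *For every unit, $X(z)$ is nondecreasing in $z$.*

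**Assumption 3 (Nearly equal responses)** *For a given $\eta\in[0,1]$, every unit satisfies*

$$(1-\eta)(z'-z)\le X(z')-X(z)\le(1+\eta)(z'-z)\quad\text{for } z<z'. \tag{3}$$

Let $\mathcal L_{\rm mon}$ be the set of linear effect models satisfying Assumptions 1 and 2, and let $\mathcal L_\eta$ be the set satisfying Assumptions 1 and 3. Then $\mathcal L_0\subset\mathcal L_\eta\subset\mathcal L_{\rm mon}$. The case $\eta=0$ is the additive first stage used by the control function method. The joint distribution of $(A,B,X(\cdot))$ is otherwise unrestricted, so selection on gains is allowed.

### 2.3 Control function and two stage least squares under selection on gains

Let $Z$ be uniform on $[0,L]$ and put $q(z)=z^2-Lz+L^2/6$, which is orthogonal to $1$ and $z$. Starting from the normal quadratic model, keep the first stage and replace each unit's curve by

$$Y(x)=g(x)+U-\kappa\,q(x-V)/2. \tag{4}$$

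The terms in $x^2$ cancel, so this model is in $\mathcal L_0$, with slopes $B=\beta_1+\kappa(V+L/2)$. Its observed outcome differs from that of the quadratic model by $\kappa q(Z)/2$. Since $Eq(Z)^2=L^4/180$, the Kullback–Leibler divergence between the two models is

$$\kappa^2L^4/\{1440\operatorname{Var}(U\mid V)\}. \tag{5}$$

Under (4), two stage least squares with instruments $(1,Z,Z^2)$ consistently estimates the curvature to be zero, because $E(Y\mid Z)$ is linear. The control function method regresses $Y$ on $(1,X,X^2)$ and the first stage residual. The residual of $X^2$ on $(1,X,V)$ is $q(Z)+(2Z-L)V+V^2-\sigma_V^2$, so the control function estimate of curvature converges to

$$\kappa\left(1-\frac{L^4}{L^4+60L^2\sigma_V^2+360\sigma_V^4}\right).$$

For $L=\sigma_V$ this is $0.998\kappa$, although no unit has any curvature. In this example, a large enough sample exposes the problem because the two estimators disagree. The next section gives linear effect models that no comparison of estimators can expose.

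## 3. Relation between nonlinear effects and heterogeneous linear effects

### 3.1 Inequalities implied by linear effects

The following inequalities are in the tradition of the instrumental inequalities of Pearl (1995) and Kitagawa (2015). We state them for concave curves. Under linear effects they apply to both $Y$ and $-Y$.

**Theorem 1** *Suppose Assumption 1 holds and every unit's curve is concave.*

*(i) Under Assumption 2, for $z_0<z_1<z_2$ and every half-plane $H=\{(x,y):y\le a+bx\}$,*

$$P_{z_1}(H)\le P_{z_0}(H)+P_{z_2}(H). \tag{6}$$

*(ii) Under Assumption 3 with $\eta<1$, let $g$ be any function with $g''\ge\kappa\ge0$ and put $R(z)=Y(X(z))-g(X(z))$. For $t,d>0$ with $z\pm d\in[0,L]$, every unit satisfies*

$$\exp\left\{\tfrac12t\kappa(1-\eta)^2d^2-\eta^2\right\}e^{-tR(z)}\le\tfrac12\left\{e^{-tR(z-d)}+e^{-tR(z+d)}\right\}. \tag{7}$$

**Proof** See Appendix B. ∎

The first stage heterogeneity $\eta$ has no first order effect in (7) when $\kappa=0$. A comparison of mean outcomes, as in two stage least squares, instead has an error of order $\eta$ times the spread of the slopes, and the hypothesis does not bound that spread.

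### 3.2 Equivalence under monotonicity

Any two points lie on a line. Hence the data cannot show nonlinearity if they could have come from units that each take at most two treatment values. The next theorem gives a condition for this that involves only the observed distribution. Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

**Theorem 2** *Suppose $P_z$ has a density $p_z(x,y)$ that is absolutely continuous in $z$ with derivative $\dot p_z$. Suppose that*

$$\int_0^L\dot p_z(x,y)^-\,dz\le p_0(x,y)\quad\text{for all }(x,y), \tag{8}$$

*and that, for almost every $z$, $\int_{-\infty}^x\int\dot p_z(x',y)\,dy\,dx'<0$ for all $x$. Then $(P_z)$ is generated by a model in $\mathcal L_{\rm mon}$.*

**Proof** See Appendix B. ∎

The last condition says that raising the instrument strictly lowers the distribution function of the treatment. Condition (8) says that the instrument is not too strong. For example, it holds if $|\dot p_z|\le Mp_z$ and $ML\le\log2$. The theorem does not otherwise restrict the model that produced the data.

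### 3.3 An exact threshold

In the following class of models, the necessary condition (6) and the sufficient condition (8) coincide.

**Theorem 3** *In model (1), let $U$ be normal with mean zero and let $V=\rho U+e$, with $e$ independent of $U$. Suppose $e$ has a positive, Lipschitz, unimodal density $f$ with mode $0$. Consider the condition*

$$f(a)+f(a-L)\ge f(0)\quad\text{for all } a\in[0,L]. \tag{9}$$

*(i) If (9) holds, then for every measurable $g$ the model is observationally equivalent to a model in $\mathcal L_{\rm mon}$.*

*(ii) If (9) fails and $g''$ lies between two nonzero constants of the same sign, it is not observationally equivalent to any model in $\mathcal L_{\rm mon}$.*

*(iii) If $e$ is normal with standard deviation $\sigma$, then (9) holds if and only if*

$$L\le L^*=2\sqrt{2\log2}\;\sigma. \tag{10}$$

**Proof** See Appendix B. ∎

The number $L^*$ is the width of the normal density at half its maximum. Below it, the distribution of every statistic, including a Hausman pretest, is the same under the nonlinear model and under a linear effect model.

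**Remark 1** *For normal $e$, part (ii) uses only the instrument values $0$, $L/2$ and $L$. The threshold is therefore the same for an instrument with three equally spaced values, such as a genotype with an additive effect.*

### 3.4 Equivalence with nearly equal responses

The units in Theorem 2 change treatment in one jump. We now show that jumps are not essential. A small amount of continuous first stage heterogeneity can also reproduce a nonlinear effect exactly.

**Theorem 4** *Consider model (1) with $g$ twice continuously differentiable, and let $0<\eta<1$.*

*(i) Suppose $(V,U)$ has a positive $C^3$ density $p(v,u)$ with $|\partial_u^ip|\le K^ip$ for $i=1,2,3$ and $|\partial_vp|\le Mp$. There is a universal constant $c>0$ such that, if*

$$KL^2\sup|g''|\le c\,e^{-2ML}\eta^2,$$

*the model is observationally equivalent to a model in $\mathcal L_\eta$.*

*(ii) For any error distribution, suppose $g''\ge\kappa>0$ and $Ee^{-tU}<\infty$ for some $t>0$. If $t\kappa L^2(1-\eta)^2>8\eta^2$, the model is not observationally equivalent to any model in $\mathcal L_\eta$.*

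**Proof** See Appendix B. ∎

Part (i) covers bivariate $t$ errors. It says that any curve with bounded second derivative can be reproduced, for any $\eta>0$, once the range $L$ is short enough. Both parts apply when $U$ and $e=V-\rho U$ are independent logistic variables. For quadratic $g$ and small $\eta$, the curvature that can be explained away is then of exact order $\eta^2$.

## 4. A test for curvature and the sample size required

In this section $Z$ is uniform on $[0,L]$. Algorithm 1 turns (7) into a test. The product in step 3 is the betting device for bounded means (see Waudby-Smith & Ramdas, 2024).

---

**Algorithm 1** Test of $\mathcal L_\eta$

**Input:** i.i.d. observations $(X_i,Y_i,Z_i)$, a bound $\eta<1$, and constants $t>0$, $\gamma>0$, $\theta>1$.

**Output:** A decision whether to reject $\mathcal L_\eta$ at level $0.05$.

1: On the first half of the sample, fit a quadratic $\hat g$ by two stage least squares with instruments $(1,Z,Z^2)$. Let $\hat\kappa=\hat g''$. If the fit is undefined or $t|\hat\kappa|(1-\eta)^2L^2/18-\eta^2<\log\theta$, stop and do not reject.

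2: On the second half, let $G_i=\gamma\exp[-t\operatorname{sign}(\hat\kappa)\{Y_i-\hat g(X_i)\}]$. Put $\xi_i=\min(\theta G_i,1/2)$ if $Z_i\in[L/3,2L/3]$, and $\xi_i=-\min(G_i,1)/2$ otherwise.

3: Reject if $\prod_i(1+\xi_i)\ge20$.

---

Fix $L$ and the covariance matrix of $(U,V)$. For $\kappa_0\in(0,1]$ and a hypothesis $\mathcal L$, let $n^*(\mathcal L,\kappa_0)$ be the smallest sample size at which some test has both of the following properties:

- It rejects with probability at most $0.05$ under every model in $\mathcal L$.
- It rejects with probability at least $0.95$ under every normal quadratic model with $\kappa_0\le|\kappa|\le1$ and arbitrary $\beta_0,\beta_1$.

**Theorem 5** *Fix $\eta_0<1$. There are constants $c,C>0$, depending only on $L$, the error covariance matrix and $\eta_0$, such that the following hold for all $\kappa_0\in(0,1]$.*

*(i) For $0\le\eta\le\eta_0$,*

$$c\,\kappa_0^{-2}\exp(c\eta^4/\kappa_0^2)\le n^*(\mathcal L_\eta,\kappa_0)\le C\,\kappa_0^{-2}\exp(C\eta^4/\kappa_0^2).$$

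*Algorithm 1 has level $0.05$ for all $n,t,\gamma,\theta$, and attains the upper bound for suitable $t,\gamma,\theta$.*

*(ii) If $L\le L^*$, then $n^*(\mathcal L_{\rm mon},\kappa_0)=\infty$.*

*(iii) If $L>L^*$, then $c\exp(c/\kappa_0^2)\le n^*(\mathcal L_{\rm mon},\kappa_0)\le\exp(C/\kappa_0^2)$.*

**Proof** See Appendix B. ∎

For fixed $\eta>0$, the smallest detectable curvature is of order $\eta^2/\sqrt{\log n}$. For $\eta=O(n^{-1/4})$ it is of order $n^{-1/2}$, as if the first stage were exactly additive. The lower bounds are proved against a single alternative, so knowing its parameters would not help.

## 5. Discussion

The lower bounds use units whose response to the instrument varies along the range of the instrument. An assumption that excludes this restores a causal interpretation of curvature. If $X(z)=V+\Pi z$ with a unit-specific $\Pi$, and differentiation under the expectation is permitted, then

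$$\frac{d^2}{dz^2}E(Y\mid Z=z)=E\{\Pi^2\,Y''(X(z))\}.$$

This positively weighted average of individual curvatures underlies two stage least squares. Theorems 3 and 4 show that, under their conditions, such an assumption about individual first stages cannot be replaced by monotonicity or verified from the data. Likewise, the proof of (7) remains valid if each unit's response is within a fraction $\eta$ of its own constant $\Pi\ge1$.

The exact threshold is proved for the models of Theorem 3, and the sample size bounds for the normal quadratic model. We do not characterize all distributions that are compatible with linear effects, and we do not treat unbounded instruments. For small curvature our tests rely on the tails of the outcome distribution. The lower bounds show that the resulting cost in sample size cannot be avoided. We have not optimized the constants or studied Algorithm 1 by simulation.

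## 6. Conclusion

Monotonicity gives an instrumental variable estimate of a slope a causal interpretation under heterogeneous effects. It does not do the same for curvature. In the normal quadratic model, an instrument whose range is below (10) cannot show that even one unit responds nonlinearly. A stronger instrument can, but only at a logarithmic rate.

In practice, we suggest reporting a claim of nonlinearity together with the assumption on individual first stages that supports it. Algorithm 1 tests the claim for a stated value of $\eta$, allowing arbitrary selection on gains.

## Appendix A. Construction of linear effect models

We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) in the following form. Let $\mu_z$, $z\in[0,L]$, be a weakly continuous family of probability measures on $\mathbb R^3$. Suppose it solves $\partial_z\mu+\operatorname{div}(\mathbf v\mu)=0$ in the sense of distributions, for a Borel field $\mathbf v$ with $\iint|\mathbf v|^2d\mu_z\,dz<\infty$. Then there is a random absolutely continuous path that solves $\omega'(z)=\mathbf v_z(\omega(z))$ almost everywhere and has $\omega(z)\sim\mu_z$ for every $z$.

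Let $g$ be $C^2$ with $|g''|\le\kappa$, where $\kappa>0$. Let $p(v,u)$ be a positive $C^3$ density, let $K>0$, and put

$$\tau=\sqrt{\kappa/K},\qquad\Lambda=L\sqrt{\kappa K}=\tau KL=\kappa L/\tau.$$

Let $S$ be uniform on $[-2\tau,2\tau]$. With expectations taken over $S$, define

$$\delta(z,v)=Sz-\{g(v+z)-g(v)-g'(v)z\},\qquad\dot\delta=\partial_z\delta,\qquad j(z,v,u)=E\{\dot\delta\,p(v,u-\delta)\}.$$

**Lemma 6** *Let $\chi(v,u)\in[0,1]$ be $C^2$ with $|\partial_u^i\chi|\le K^i$ for $i=1,2$. Assume:*

*(a) $|\partial_u^ip|\le K^ip$ for $i=1,2,3$ at all points within distance $L$ in $v$ and $1/K$ in $u$ of the support of $\chi$.*

*(b) There are $H\ge1$ and a measurable $z^*(x,u)\in\{0,L\}$ such that $p(x-z',u)\le Hp(x-z,u)$ whenever $z'$ lies between $z^*(x,u)$ and $z$.*

*There is a universal $c_0>0$ such that, if $H\Lambda\le c_0\eta$ and $\eta\le1$, some model in $\mathcal L_\eta$ gives $(X-z,\,Y-g(X))$ the conditional density*

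$$\tilde p_z=p-\int_0^z\partial_u\{(1-\chi)j\}\,dz'\quad\text{given } Z=z. \tag{11}$$

**Proof** In this proof $C$ is universal. Take $c_0\le1/3$, so that $|\dot\delta|\le3\tau$ and $|\delta|\le1/K$.

Describe a unit on a line of slope $B$ by its state $(x,u,s)$, where $u=y-g(x)$ and $s=B-g'(x)$. Moving along the line means moving along the divergence-free field $F=(1,s,-g''(x))$. Put

$$\mathcal D=\partial_z+\partial_x+s\partial_u-g''(x)\partial_s,\qquad v=x-z.$$

For a function of $(z,v,u,s)$, the operator $\partial_z+\partial_x$ is the $z$ derivative at fixed $v$.

*Step 1: units with equal responses.* Let $(V,U)\sim p$ be independent of $S$. Let $\mu_z^0$ be the density of $(V+z,\,U+\delta(z,V),\,\dot\delta(z,V))$. This point follows $F$ at unit speed, so $\mathcal D\mu^0=0$. Also

$$\int\mu^0_z\,ds=Ep(v,u-\delta)=p-\int_0^z\partial_uj\,dz'.$$

If $|s|\le\tau$ and $(v,u)$ is within distance $L$ in $v$ of the support of $\chi$, then (a) gives

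$$\mu^0_z\ge p(v,u)/(12\tau). \tag{12}$$

Since $ES=0$, we have $j=0$ at $z=0$. Moreover

$$\partial_zj=-E\{g''(v+z)\,p(v,u-\delta)+\dot\delta^2\,\partial_up(v,u-\delta)\}. \tag{13}$$

Because $\tau^2K=\kappa$, on the support of $\chi$ we obtain, for $i=0,1,2$,

$$|\partial_z\partial_u^ij|\le C\kappa K^ip,\qquad|\partial_u^ij|\le C\kappa LK^ip.$$

*Step 2: cancelling the flow in $u$.* Put $a_1=-\chi j$ and $a_0=-\int_0^z\partial_ua_1\,dz'$, as functions of $(z,v,u)$. Fix smooth $k_0,k_1$ supported in $(-1,1)$ with $\int k_0=\int sk_1=1$ and $\int sk_0=\int k_1=0$. Define

$$w=a_0\tau^{-1}k_0(s/\tau)+a_1\tau^{-2}k_1(s/\tau).$$

Then $\int w\,ds=a_0$ and $\int sw\,ds=a_1$, so

$$\int\mathcal Dw\,ds=\partial_za_0+\partial_ua_1=0.$$

By Step 1,

$$|a_0|+K^{-1}|\partial_ua_0|+L|\partial_za_0|\le C\Lambda^2p,\qquad|a_1|+K^{-1}|\partial_ua_1|+L|\partial_za_1|\le C\Lambda\tau p.$$

Using $L\tau K=L\kappa/\tau=\Lambda\le1$, we conclude that

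$$|w|+L|\mathcal Dw|\le C\Lambda p/\tau.$$

Both $w$ and $\mathcal Dw$ vanish unless $|s|\le\tau$ and $(v,u)$ is in the support of $\chi$.

*Step 3: adjusting the responses.* Integrating at fixed $x$, define

$$r(z,x,u,s)=-\int_{z^*(x,u)}^z\mathcal Dw(z',x,u,s)\,dz'.$$

Then $\partial_zr=-\mathcal Dw$ and $\int r\,ds=0$. By (b), $|r|\le CH\Lambda p(v,u)/\tau$. Both $w$ and $r$ vanish outside the region where (12) holds. For $c_0$ small enough, therefore, $|w|\le\eta\mu^0/4$ and $|r|\le\eta\mu^0/4$.

Put $\mu=\mu^0+w+r$ and $b=(\mu^0+w)/\mu$, with $b=1$ where $\mu^0=0$. Then $\mu\ge0$ and $|b-1|\le\eta$. Also

$$\partial_z\mu+\operatorname{div}(bF\mu)=\mathcal D(\mu^0+w)+\partial_zr=0.$$

The marginal $\int\mu_z\,ds=\int\mu_z^0\,ds+a_0$ equals (11). It has mass one, because $a_0$ is an integrable $u$ derivative of an integrable function. The family $\mu_z$ is weakly continuous, and $bF$ is bounded on its support.

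The superposition principle now gives random paths with $x'=b$, $u'=sb$ and $s'=-g''(x)b$. Along each path, $B=s+g'(x)$ and $A=u+g(x)-Bx$ are constant. Set $X(z)=x(z)$ and $Y(x)=A+Bx$, and draw $Z$ independently. This model is in $\mathcal L_\eta$ and has density (11). ∎

## Appendix B. Proof of the theorems

**Proof of Theorem 1.** (i) The treatments satisfy $X(z_0)\le X(z_1)\le X(z_2)$. The concave function $Y(x)-bx$ is at least as large at the middle treatment as at one of the outer two. So if the middle point is in $H$, one of the outer points is too. Take expectations.

(ii) Let $d_0=X(z)-X(z-d)$, $d_2=X(z+d)-X(z)$ and $\lambda=d_2/(d_0+d_2)$. By (3), $d_0,d_2\ge(1-\eta)d$ and $|2\lambda-1|\le\eta$. Since $Y(x)-g(x)+\kappa x^2/2$ is concave,

$$R(z)\ge\lambda R(z-d)+(1-\lambda)R(z+d)+\kappa d_0d_2/2.$$

For $a,b>0$, the weighted arithmetic–geometric mean inequality gives

$$\frac{a+b}2\ge\Big(\frac a{2\lambda}\Big)^\lambda\Big(\frac b{2(1-\lambda)}\Big)^{1-\lambda}\ge a^\lambda b^{1-\lambda}e^{-(2\lambda-1)^2},$$

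where the last step uses $\log x\le x-1$. Apply this with $a=e^{-tR(z-d)}$ and $b=e^{-tR(z+d)}$. ∎

**Proof of Theorem 2.** Condition (8) implies that $\dot p$ is integrable in $(z,x,y)$. For almost every $z$, the functions $\dot p_z^-$ and $\dot p_z^+$ have the same total mass $\lambda(z)>0$. By (8), $m=\int_0^L\lambda\le1$.

With probability $m$, let a unit be a mover. Draw its switching value $T$ from the density $\lambda/m$. Given $T$, draw an origin from $\dot p_T^-/\lambda(T)$ and a destination from $\dot p_T^+/\lambda(T)$, using the same uniform quantile for their $x$ coordinates. By hypothesis, the distribution function of the origin's $x$ coordinate is everywhere strictly larger than that of the destination's. So the destination has the strictly larger $x$ coordinate. The unit is at its origin for $z<T$ and at its destination for $z\ge T$. Its dose-response curve is the line through these two points.

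The remaining units stay at a single point, with subdensity $p_0-\int_0^L\dot p_z^-dz\ge0$, and have horizontal lines. This model is in $\mathcal L_{\rm mon}$. Its density at $z$ is

$$p_0-\int_0^L\dot p_{z'}^-\,dz'+\int_z^L\dot p_{z'}^-\,dz'+\int_0^z\dot p_{z'}^+\,dz'=p_z.\qquad∎$$

**Proof of Theorem 3.** Let $\varphi$ be the density of $U$. With $u=y-g(x)$ and $a=x-\rho u$, we have $p_z(x,y)=\varphi(u)f(a-z)$.

(i) If $a\notin[0,L]$, then $p_z$ is monotone in $z$ and (8) holds. If $a\in[0,L]$, the total decrease of $p_z$ is $\varphi(u)\{f(0)-f(a-L)\}$, which is at most $p_0=\varphi(u)f(a)$ by (9). Also $\int_{-\infty}^x\int\dot p_z=-f_V(x-z)<0$, where $f_V$ is the density of $V$. Theorem 2 applies.

(ii) Replacing $Y$ by $-Y$ if necessary, assume $0<\kappa\le g''\le\bar\kappa$. Fix $a\in(0,L)$ and $h\ge1$, put $x^*=a-\rho h$, and let

$$H=\{(x,y):y\le g(x^*)+g'(x^*)(x-x^*)-h\}.$$

Write $x=x^*+\zeta$ and $u=-h-w$. Then $H=\{w\ge D(\zeta)\}$, where $D(\zeta)=g(x^*+\zeta)-g(x^*)-g'(x^*)\zeta$ lies between $\kappa\zeta^2/2$ and $\bar\kappa\zeta^2/2$. Hence

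$$P_z(H)=\iint_{w\ge D(\zeta)}\varphi(h+w)f(a-z+\zeta+\rho w)\,d\zeta\,dw.$$

Let $N$ be the same integral without the factor $f$. The section of the region at height $w$ has length of order $\sqrt{w/\kappa}$, and $|\zeta|\le\sqrt{2w/\kappa}$ on it. Also $\varphi(h+w)/\varphi(h)$ is at most $e^{-hw/\sigma_U^2}$, and it is bounded below for $w\le1/h$. It follows that $N\ge c\kappa^{-1/2}h^{-3/2}\varphi(h)$, and that the mean of $w$ under the normalized weight is at most $C/h$. Since $f$ is Lipschitz,

$$\sup_z\left|P_z(H)/N-f(a-z)\right|\le C\{(\kappa h)^{-1/2}+h^{-1}\}. \tag{14}$$

The constants depend only on $\bar\kappa/\kappa$ and the error distribution. If the model is equivalent to one in $\mathcal L_{\rm mon}$, then (6) holds at $(0,a,L)$. Letting $h\to\infty$ gives $f(0)\le f(a)+f(a-L)$. This inequality is automatic at $a=0$ and $a=L$, so (9) holds.

(iii) Taking $a=L/2$ shows that (9) implies (10). For the converse it suffices, by unimodality, to take $L=L^*$. With $a=(1+t)L^*/2$ and $|t|\le1$,

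$$\{f(a)+f(a-L^*)\}/f(0)=2^{-(1+t)^2}+2^{-(1-t)^2}=2^{-t^2}\cosh(2t\log2).$$

The function $s\mapsto\log\cosh(2\sqrt s\log2)$ is concave, because $\tanh(x)/x$ is decreasing for $x>0$. It equals $0$ at $s=0$ and $\log(17/8)>\log2$ at $s=1$. It is therefore at least $s\log2$ on $[0,1]$, so the displayed ratio is at least one. ∎

**Proof of Theorem 4.** (i) The case of affine $g$ is trivial. Otherwise apply Lemma 6 with $\chi=1$, $z^*=0$, $H=e^{ML}$ and $\kappa=\sup|g''|$. By (11), $\tilde p_z=p$.

(ii) In an equivalent model, $R(z)$ has the distribution of $U$ for every $z$. Taking expectations in (7) with $z=d=L/2$ gives $t\kappa(1-\eta)^2L^2/8\le\eta^2$, a contradiction. ∎

**Proof of Theorem 5.** Part (ii) follows from Theorem 3. Below, write $V=\rho U+e$ with $e$ independent of $U$, and let $f$ be the normal density of $e$.

*Lower bounds.* Take the alternative with $\kappa=\kappa_0$. By Pinsker's inequality, $n^*\ge1/D$, where $D$ is the Kullback–Leibler divergence for one observation of any null model from this alternative. We show that some model in $\mathcal L_\eta$ has

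$$D\le C\kappa^2\exp(-c\eta^4/\kappa^2). \tag{15}$$

Put $k=c_1\eta^2/\kappa$, where $c_1$ is a small constant chosen below. If $k<1$, then (15) follows from model (4) and equation (5).

If $k\ge1$, let $\chi$ be a fixed smooth cutoff, rescaled to equal one on the disc of radius $k$ and zero outside the disc of radius $2k$. For the normal density $p$, condition (a) of Lemma 6 and the bounds on $\chi$ hold with $K=C_1k\ge1$.

For condition (b), note that $p(x-z,u)=\varphi(u)f(a-z)$ with $a=x-\rho u$. Let $z^*$ be the endpoint of $[0,L]$ farther from $a$. If $a\notin[0,L]$, then (b) holds with constant one. Otherwise it holds with $H=\exp\{L^2/(2\sigma^2)\}$.

Now $H\Lambda=HL\sqrt{C_1c_1}\,\eta$, so the lemma applies when $c_1$ is small. Since $|\delta|\le1$ and $\tau^2\le\kappa$, equation (13) gives, for all $(v,u)$,

$$|j|+|\partial_uj|\le C\kappa\,e^{C(|u|+|v|)}p.$$

By (11), $\tilde p_z-p$ obeys a bound of the same form and vanishes on the disc of radius $k$. Therefore

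$$D\le\sup_z\int\frac{(\tilde p_z-p)^2}{p}\le C\kappa^2\int_{u^2+v^2\ge k^2}e^{C(|u|+|v|)}p\le C\kappa^2e^{-ck^2}.$$

This proves (15) and the lower bound in (i). The lower bound in (iii) follows from $\mathcal L_{1/2}\subset\mathcal L_{\rm mon}$.

*Level of Algorithm 1.* Condition on the first half of the sample, and suppose step 1 does not stop. Let $G(z)$ be the value of $G$ that a unit would have at instrument value $z$. Apply (7) with $d=L/3$ and $g=\hat g$, changing the signs of $Y$ and $\hat g$ if $\hat\kappa<0$. It gives $\theta G(z)\le\{G(z-d)+G(z+d)\}/2$, and hence

$$\min\{\theta G(z),\tfrac12\}\le\tfrac12\min\{G(z-d),1\}+\tfrac12\min\{G(z+d),1\}.$$

Indeed, if either truncation on the right is active, the right side is at least $1/2$. Averaging over $z\in[L/3,2L/3]$ gives $E\xi_i\le0$. The product in step 3 is thus nonnegative with mean at most one, and Markov's inequality gives level $0.05$.

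*Upper bound in (i).* Choose

$$\theta=1+\kappa_0,\qquad t=A_0(1+\eta^2/\kappa_0),\qquad A_0=\max\{1,\,36(1-\eta_0)^{-2}L^{-2}\}.$$

Choose $\gamma$ so that $m:=\gamma e^{t^2\sigma_U^2/2}$ equals $c_2\kappa_0e^{-t^2\sigma_U^2}$, with $c_2$ small. Suppose

$$n\ge C_2\kappa_0^{-2}e^{t^2\sigma_U^2}, \tag{16}$$

with $C_2$ large. By symmetry, consider $\kappa\ge\kappa_0$.

The two stage least squares estimator satisfies the rank condition, because $E(X\mid Z)=Z$ and $E(X^2\mid Z)=Z^2+\sigma_V^2$. The distribution of its error does not depend on $(\beta_0,\beta_1,\kappa)$. So with probability at least $0.99$, all coefficient errors are at most $Cn^{-1/2}$. Condition on such a first half. Then $\hat\kappa\ge\kappa_0/2$, step 1 does not stop, and $|\hat g(x)-g(x)|\le Cn^{-1/2}(1+x^2)$.

Given $Z$, tilting the distribution by $e^{-tU}$ or $e^{-2tU}$ leaves $X$ normal, with unchanged variance and mean $O(t)$. By (16), $t^3n^{-1/2}$ is at most a small multiple of $\kappa_0$. Hence

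$$|E(G\mid Z)/m-1|\le Ct^3n^{-1/2}\le\kappa_0/6,\qquad E(G^2\mid Z)\le2m^2e^{t^2\sigma_U^2}.$$

Using $\min(x,1/2)\ge x-x^2/2$, we get

$$E\xi\ge\kappa_0m/6-Cm^2e^{t^2\sigma_U^2},\qquad E\xi^2\le Cm^2e^{t^2\sigma_U^2}.$$

For $|\xi|\le1/2$, we have $\log(1+\xi)\ge\xi-\xi^2$ and $|\log(1+\xi)|\le2|\xi|$. For $c_2$ small, $\log(1+\xi)$ therefore has mean at least $\kappa_0m/12$ and variance at most $C\kappa_0m$. By (16), $n\kappa_0m\ge c_2C_2$. For $C_2$ large, Chebyshev's inequality gives conditional power at least $0.99$. Since $t^2\le2A_0^2(1+\eta^4/\kappa_0^2)$, the upper bound follows.

*Upper bound in (iii).* Since $L>L^*$, we have $f(0)>2f(L/2)$. Choose three disjoint intervals $I_0,I_1,I_2\subset[0,L]$ of equal length, containing $0$, $L/2$ and $L$ respectively. Make them short enough that

$$\inf_{z\in I_1}f(L/2-z)>\sup_{z\in I_0}f(L/2-z)+\sup_{z\in I_2}f(L/2-z).$$

For a closed, non-vertical half-plane $H$, let

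$$\Delta(H)=E\big[1\{(X,Y)\in H\}\,(1\{Z\in I_1\}-1\{Z\in I_0\}-1\{Z\in I_2\})\big],$$

and let $\hat\Delta(H)$ be its sample version. Half-planes form a Vapnik–Chervonenkis class. So there is a universal $C_3$ such that, under any distribution, $\sup_H|\hat\Delta-\Delta|\le C_3n^{-1/2}$ with probability at least $0.95$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Reject when $\sup_H\hat\Delta>C_3n^{-1/2}$. Under $\mathcal L_{\rm mon}$, (6) gives $\Delta\le0$, so the test has level $0.05$. Under an alternative, apply (14) with $a=L/2$ and $h=C_4/\kappa_0$, where $C_4$ is large. This gives a half-plane with

$$\Delta(H)\ge cN\ge\exp(-C/\kappa_0^2).$$

The power is at least $0.95$ once this exceeds $2C_3n^{-1/2}$. ∎
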